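\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Gain Threshold for Generating Every Team Trajectory\\
via Barrier-Guided Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models trained on single agents can generate cooperative team trajectories when a barrier function guides the sampling. Morales, Lin, Egerstedt and Pasqualetti proved that their sampler reaches a neighborhood of every feasible trajectory with positive probability, under a monotone reachability assumption and for a fixed number $K$ of steps. We remove the assumption, and we replace positivity with an explicit lower bound on the density of the samples. We then determine when the guarantee survives as $K$ grows. For a regular barrier and the grid $\tau_k=(k/K)^p$, it survives if and only if the gain of the barrier condition grows faster than $\sqrt{K\log K}$ when $p=1$, and faster than $K^{p/(p+1)}$ when $p>1$. Below this threshold, and in particular for every fixed gain, successful guidance drives the samples away from an open set of feasible trajectories, whatever the demonstrations. Above the threshold, if the critical points of the barrier are all strictly feasible, the samples are feasible with probability tending to one, and they converge to the endpoint of a reflected diffusion whose support is exactly the feasible set.
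\end{abstract}

\section{Introduction}\label{sec:intro}

A team can often complete a task in many ways, which differ in who helps whom and when. A planner that samples team trajectories should reach all of these alternatives, and nothing else. Morales, Lin, Egerstedt and Pasqualetti~\cite{MLEP} recently gave a guarantee of this kind. They describe the feasible trajectories by an inequality $h\ge0$, and they use $h$ as a barrier function to guide a product of single-agent diffusion models. Their main theorem states that every feasible trajectory can be approximated with positive probability, provided that it can be reached from each nonpositive level of $h$ along a path on which $h$ does not decrease. If the guidance also succeeds at every step, then the support of the sampler is the feasible set.

The theorem concerns one number $K$ of denoising steps and gives no bound on the probability. A diffusion sampler, however, is a discretization, and its guarantees should not vanish when the grid is refined. Our starting point is that the barrier condition treats the two signs of the noise differently. In a step of length $\Delta$, the noise changes the barrier by an amount of order $\sqrt\Delta$. The condition accepts every increase, but it limits a decrease to order $\alpha\Delta$, where $\alpha$ is the gain. Hence the guidance acts as a ratchet, also on trajectories that are already feasible. We find the exact order of the gain above which the ratchet becomes negligible.

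\noindent
\textbf{Related work.} Control barrier functions~\cite{AXGT} were applied to diffusion planners in~\cite{Xiao}. The sampler of~\cite{MLEP} modifies that of Gadginmath, Allibhoy and Pasqualetti~\cite{GAP}, who prove that the samples are feasible when the barrier condition holds at every step. They point to the Skorokhod problem as the framework for a continuous-time theory, and do not develop that theory. To our knowledge, \cite{MLEP} is the only earlier result on which feasible points these samplers reach. For classifier and classifier-free guidance, \cite{CWC} proves that the samples approach a convex target support, which concerns the opposite inclusion. Other methods approximate the prior conditioned on the constraints, using a Doob transform~\cite{GTX} or a system of particles~\cite{KTMGW}, or they build reflection into the training~\cite{LE}. We instead analyze the sampler of~\cite{MLEP} itself, including its local search.

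Our proofs borrow from two classical lines of work. Density bounds that are uniform in the step size are known for unguided Euler schemes~\cite{LM}. We need a version in which the path and all of its increments are confined, and we obtain it from the inequalities of Royen~\cite{Royen} and Anderson~\cite{Anderson}. Reflected diffusions and their approximation by projection are also well understood~\cite{Tanaka,LS,Slominski,NO}, and our passage to the limit uses the stability argument of Tanaka~\cite{Tanaka} and of Lions and Sznitman~\cite{LS}. A projection acts only at the boundary, whereas the barrier condition acts in the interior as well. The threshold comes from this difference.

\noindent
\textbf{Contributions.} First, we prove the main theorem of~\cite{MLEP} without monotone reachability, for every continuous barrier, and with an explicit lower bound on the density (Theorem~\ref{thm:density}). For Lipschitz barriers, a simple choice of the gains makes the bound independent of the grid. Second, we give a necessary and sufficient condition on the gain for the guarantee to hold uniformly in $K$ (Theorem~\ref{thm:threshold}). The threshold is $\sqrt{K\log K}$ on the uniform grid of~\cite{GAP}, and $K^{2/3}$ on the quadratic grid used in~\cite{MLEP}. Third, when all critical points of the barrier are strictly feasible, we prove that the guidance succeeds for large $K$, instead of assuming it, and we identify the limit distribution of the samples (Theorem~\ref{thm:limit}).

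\section{Problem formulation}\label{sec:problem}

We regard a team trajectory as a vector $X\in\real^d$. In~\cite{MLEP}, agent $i$ must satisfy at each time either its own constraint $c_i\ge0$ or a coupling constraint $c_{\mathrm{coup},i}\ge0$, and the team must satisfy a task constraint $c_{\mathrm{task}}\ge0$. These requirements are collected in the barrier
\[
 h(X)=\min\Big\{c_{\mathrm{task}}(X),\ \min_{i,t}\max\big\{c_i(x_i(t),u_i(t)),\,c_{\mathrm{coup},i}(x(t),u(t))\big\}\Big\},
\]
or in a smooth surrogate, where the states $x(t)$ and the inputs $u(t)$ are functions of $X$. We allow any continuous $h:\real^d\to\real$, and we call $\Cs=\{h\ge0\}$ the feasible set. We write $|E|$ for the Lebesgue measure of $E$, $B(X,\rho)$ for an open ball, and $[z]_+=\max\{z,0\}$.

The trained scores define the drift $f(X,\tau)$ of the reverse diffusion, which we take to be measurable and locally bounded on $\real^d\times[0,1]$. The noise schedule $g$ is continuous and positive on $[0,1]$. The barrier is evaluated on the affine estimate of~\cite{MLEP},
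\[
 M_\tau X=\bar m+A_\tau(X-a_\tau\bar m),\qquad
 A_\tau=a_\tau\Sigma\big(a_\tau^2\Sigma+(1-a_\tau^2)I\big)^{-1},\qquad
 a_\tau=e^{-\frac12\int_0^\tau g^2},
\]
where $\bar m$ and $\Sigma\succ0$ are the mean and the covariance of the prior. We use only that $M_\tau$ is continuously differentiable in $\tau$, that $A_\tau\succ0$, and that $M_0$ is the identity.

The sampler runs on a grid $1=\tau_K>\dots>\tau_0=0$ with steps $\Delta_k=\tau_k-\tau_{k-1}$, starting from $X_K\sim\N(0,I)$. Its relaxed barrier is $\tilde h(X,\tau)=h(M_\tau X)+\epsilon(X_K,\tau)$. The margin $\epsilon$ is nondecreasing in $\tau$, with $\epsilon(X_K,0)=0$ and $\epsilon(X_K,1)=[-h(M_1X_K)]_+$. Given gains with $0<\alpha_k\Delta_k\le1$, let
\[
 F_k=\tilde h(\cdot,\tau_k),\qquad H_k=F_k(X_k),\qquad \theta_k=(1-\alpha_k\Delta_k)H_k .
\]
The unguided update is
\begin{equation}\label{eq:step}
 U_k=X_k-f(X_k,\tau_k)\Delta_k+g(\tau_k)\sqrt{\Delta_k}\,\zeta_k,
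\end{equation}
with independent $\zeta_k\sim\N(0,I)$, and the guidance tries to enforce
\begin{equation}\label{eq:cbf}
 F_{k-1}(X_{k-1})\ge\theta_k .
\end{equation}
The control of minimum norm for the linearization of \eqref{eq:cbf} at a point $Z$ moves $U_k$ to its projection on a half-space,
\begin{equation}\label{eq:proj}
 \Pi_k(Z)=U_k+\frac{\big[\theta_k-F_{k-1}(Z)-\ip{\nabla F_{k-1}(Z)}{U_k-Z}\big]_+}{\norm{\nabla F_{k-1}(Z)}^2}\,\nabla F_{k-1}(Z).
\end{equation}
Any measurable convention may be used where \eqref{eq:proj} is undefined. With equal gains $\alpha_k=\alpha$, Algorithm~\ref{alg} is the sampler of~\cite{MLEP}. We denote by $\mu_K$ the distribution of its output $X^\star$. A statement holds \emph{for any search} if it remains true when lines 5--6 are replaced by an arbitrary measurable function of the past and of $\zeta_k$.

\begin{algorithm}[t]
\caption{The barrier-guided sampler of~\cite{MLEP}}\label{alg}
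\begin{algorithmic}[1]
\State Draw $X_K\sim\N(0,I)$
\For{$k=K,\dots,1$}
 \State Draw $\zeta_k$ and set $X_{k-1}\gets U_k$
 \If{\eqref{eq:cbf} fails}
  \State $X_{k-1}\gets\Pi_k(X_k)$
  \State While \eqref{eq:cbf} fails, and at most $j_{\max}$ times, $X_{k-1}\gets\Pi_k(X_{k-1})$
 \EndIf
\EndFor
\State \Return $X^\star=X_0$
\end{algorithmic}
\end{algorithm}

The main theorem of~\cite{MLEP} reads as follows. Let $f$ and $h$ be continuous, and let $\Cs$ be the closure of $\{h>0\}$. Assume \emph{monotone reachability}: each point of $\Cs$ is the end of a path that starts on any prescribed level $s\le0$ of $h$ and along which $h$ is nondecreasing. Then $\mu_K(B(X,\rho)\cap\Cs)>0$ for all $X\in\Cs$ and $\rho>0$, and $\supp(\mu_K)=\Cs$ if \eqref{eq:cbf} always holds. Monotone reachability is a restriction, since it fails whenever $h$ has a strict local minimum with a positive value. We ask whether it is needed, how large $\mu_K(B(X,\rho)\cap\Cs)$ is, and for which gains this probability stays bounded away from zero as $K\to\infty$.

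\section{Main results}\label{sec:main}

We begin with runs on which the guidance never acts. Let $Y_k=M_{\tau_k}X_k$, and let $\hat X_k$ and $\hat Y_k$ be the iterates obtained from the same $X_K$ and the same noise without guidance. By \eqref{eq:step},
\[
 \hat Y_{k-1}=\hat Y_k+b_k(\hat Y_k)\Delta_k+\sqrt{\Delta_k}\,G_k\zeta_k,
\]
where $G_k=g(\tau_k)A_{\tau_{k-1}}$ and $b_k(M_{\tau_k}X)=(M_{\tau_{k-1}}X-M_{\tau_k}X)/\Delta_k-A_{\tau_{k-1}}f(X,\tau_k)$.

Fix a compact set $\Ks\subset\{h>0\}$, and choose $r,\eta>0$ such that $h\ge\eta$ on the closed $r$-neighborhood $\Ks_r$ of $\Ks$. There are positive constants $g_-,g_+,\beta,\varphi_0$, independent of the grid, such that $g_-I\preceq G_k\preceq g_+I$, $\norm{b_k}\le\beta$ on $\Ks_r$, and the density of $M_1X_K$ is at least $\varphi_0$ on $\Ks_r$. Let
\begin{equation}\label{eq:c0}
 Q=\frac{\beta^2}{g_-^2},\qquad
 c_0=\varphi_0\exp\Big(-\frac{\pi^2d^2g_+^2}{4r^2}-Q-2\sqrt{Qd}\Big),\qquad
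 \chi(z)=\Prob(\norm{\zeta_1}\le z).
\end{equation}
We use two facts about a centered Gaussian vector $Z$ and closed convex sets $A,A'$ that are symmetric about the origin. The Gaussian correlation inequality~\cite{Royen} states that $\Prob(Z\in A\cap A')\ge\Prob(Z\in A)\Prob(Z\in A')$. Anderson's inequality~\cite{Anderson} gives $\Prob(Z+Z'\in A)\le\Prob(Z\in A)$ for every $Z'$ independent of $Z$.

\begin{lemma}{\emph{\textbf{(Confined paths with small increments)}}}\label{lem:confined}
For all $\delta_1,\dots,\delta_K\in(0,\infty]$ and every Borel set $E\subseteq\Ks$,
\[
 \Prob\big(\hat Y_0\in E,\ \hat Y_k\in\Ks_r\text{ and }\norm{\hat Y_{k-1}-\hat Y_k}\le\delta_k\text{ for all }k\big)
 \ge c_0|E|\prod_{k=1}^K\chi\Big(\frac{\delta_k}{g_+\sqrt{\Delta_k}}\Big)^2 .
\]
\end{lemma}

\begin{proof}
We describe a path from its endpoint $\hat Y_0=y\in\Ks$, by writing $\hat Y_k=y-Z_k$ with $Z_k=\sum_{j\le k}\sqrt{\Delta_j}\,G_j\xi_j$. Let
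\[
 \mathcal G=\big\{\norm{Z_k}\le r\text{ and }g_+\sqrt{\Delta_k}\norm{\xi_k}\le\delta_k\text{ for all }k\big\},
\]
a symmetric convex set of vectors $(\xi_1,\dots,\xi_K)$ on which the path is confined as required. Let $w_k=G_k^{-1}b_k(y-Z_k)$ if $\norm{Z_k}\le r$, and $w_k=0$ otherwise, so that $\norm{w_k}^2\le Q$. On $\mathcal G$ the noise of step $k$ is $\zeta_k=\xi_k-\sqrt{\Delta_k}\,w_k$. We change variables from $(\hat Y_1,\dots,\hat Y_K)$ to $(\xi_1,\dots,\xi_K)$ in the joint density of the path. The Jacobian cancels the determinants in the transition densities. Hence the density of $\hat Y_0$ at $y$, restricted to confined paths, is at least
\begin{equation}\label{eq:jensen}
 \varphi_0e^{-Q/2}\,\E\big[e^{S}\mathbf 1_{\mathcal G}\big]\ge\varphi_0e^{-Q/2}\,\Prob(\mathcal G)\,e^{\E[S\mid\mathcal G]},
 \qquad S=\sum_k\sqrt{\Delta_k}\ip{w_k}{\xi_k},
\end{equation}
where the $\xi_k$ are now independent standard Gaussian vectors, and the inequality is Jensen's.

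The covariance $\Gamma_k$ of $Z_k$ satisfies $\Gamma_k\succeq g_-^2\tau_kI$. Given $Z_k,\dots,Z_K$, the vector $w_k$ is known, and $\xi_k$ is Gaussian with mean $\bar\xi_k=\sqrt{\Delta_k}\,G_k\Gamma_k^{-1}Z_k$ and covariance at most $I$. Let $S'=\sum_k\sqrt{\Delta_k}\ip{w_k}{\xi_k-\bar\xi_k}$. Conditioning on $(Z_k,\dots,Z_K)$ for $k=1,\dots,K$ in turn gives $\E e^{-S'}\le e^{Q/2}$. Jensen's inequality then gives $\E[S'\mid\mathcal G]\ge\log\Prob(\mathcal G)-Q/2$. Moreover, $|S-S'|\le\beta\sum_k\Delta_k\norm{\Gamma_k^{-1}Z_k}$. The sublevel sets of $\norm{\Gamma_k^{-1}Z_k}$ are symmetric and convex, so by the correlation inequality, conditioning on $\mathcal G$ does not increase its mean. Thus
\[
 \E\big[|S-S'|\bigm|\mathcal G\big]\le\beta\sum_k\Delta_k\frac{\sqrt d}{g_-\sqrt{\tau_k}}\le2\sqrt{Qd},
\]
and \eqref{eq:jensen} is at least $\varphi_0e^{-Q-2\sqrt{Qd}}\,\Prob(\mathcal G)^2$.

The correlation inequality also gives $\Prob(\mathcal G)\ge\Prob(\max_k\norm{Z_k}\le r)\prod_k\chi(\delta_k/(g_+\sqrt{\Delta_k}))$. Adding to $(Z_k)$ an independent Gaussian walk with step covariances $\Delta_k(g_+^2I-G_k^2)$ produces $(g_+W(\tau_k))$, where $W$ is a standard Brownian motion. By Anderson's inequality, the first factor is at least the probability that every coordinate of $W$ stays in $[-z,z]$ up to time one, with $z=r/(g_+\sqrt d)$. For one coordinate this probability is at least $e^{-\pi^2/(8z^2)}$, by optional stopping of the martingale $e^{\pi^2t/(8z^2)}\cos(\pi W_1(t)/(2z))$. The first factor is therefore at least $e^{-\pi^2d^2g_+^2/(8r^2)}$. Integration over $y\in E$ completes the proof.
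\end{proof}

A run that starts inside $\Cs$ has no margin, so it need not climb from a lower level of $h$. This is why monotone reachability can be dropped.

\begin{theorem}{\emph{\textbf{(Every trajectory is generated, with a density bound)}}}\label{thm:density}
Let $h$ be continuous, and let $\Ks$, $r$ and $c_0$ be as above. Let $\delta_k>0$ be such that $|h(Y)-h(Y')|\le\alpha_k\Delta_k\eta$ for all $Y,Y'\in\Ks_r$ with $\norm{Y-Y'}\le\delta_k$. Then, for any search and every Borel set $E\subseteq\Ks$,
\begin{equation}\label{eq:density}
 \mu_K(E)\ge c_0|E|\prod_{k=1}^K\chi\Big(\frac{\delta_k}{g_+\sqrt{\Delta_k}}\Big)^2 .
\end{equation}
In particular, the following hold.
\begin{enumerate}
\item[(i)] $\mu_K(E)>0$ for every Borel set $E\subseteq\{h>0\}$ with $|E|>0$. If $\Cs$ is nonempty and is the closure of $\{h>0\}$, then $\mu_K(B(X,\rho)\cap\Cs)>0$ for all $X\in\Cs$ and $\rho>0$, and the support of $\mu_K(\cdot\mid\Cs)$ is $\Cs$.
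\item[(ii)] If $h$ is locally Lipschitz and $\alpha_k\ge\Delta_k^{-3/4}$ for all $k$, then $\mu_K(E)\ge c|E|$ for $E\subseteq\Ks$, where $c>0$ does not depend on $K$, the grid, or the search.
\item[(iii)] If $h$ is locally Lipschitz, $\Delta_k=1/K$, $\alpha_k=\alpha$ and $\alpha/\sqrt{K\log K}\to\infty$, then the product in \eqref{eq:density} can be taken to be $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
On the event of Lemma~\ref{lem:confined} we have $h(M_1X_K)>0$, so the margin is identically zero. Moreover,
\[
 h(\hat Y_{k-1})\ge h(\hat Y_k)-\alpha_k\Delta_k\eta\ge(1-\alpha_k\Delta_k)h(\hat Y_k).
\]
By induction, every unguided update satisfies \eqref{eq:cbf}, and $X^\star=\hat Y_0$. This proves \eqref{eq:density}. The $\delta_k$ exist by uniform continuity, and every set of positive measure contains a compact set of positive measure. This gives the first claim in (i). The other two follow because $B(X,\rho)\cap\{h>0\}$ is open and nonempty, and $\Cs$ is closed.

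If $h$ is locally Lipschitz, we can choose $\delta_k$ so that the argument of $\chi$ is $\kappa\alpha_k\sqrt{\Delta_k}$, with $\kappa>0$ independent of the grid. The Gaussian tail of $1-\chi$ gives $-\log\chi(\kappa\Delta^{-1/4})\le C\Delta$ for all $\Delta\in(0,1]$. Since $\sum_k\Delta_k=1$, (ii) holds with $c=c_0e^{-2C}$. In (iii), $K\big(1-\chi(\kappa\alpha/\sqrt K)\big)\to0$.
\end{proof}

Part (i) contains the main theorem of~\cite{MLEP}. Indeed, $H_K\ge0$, so \eqref{eq:cbf} at every step gives $h(X^\star)=H_0\ge0$ and $\mu_K(\cdot\mid\Cs)=\mu_K$. When \eqref{eq:cbf} can fail, we obtain $\mu_K(\cdot\mid\Cs)$ by repeating Algorithm~\ref{alg} until $h(X^\star)\ge0$. Under (ii), the expected number of repetitions is bounded independently of the grid.

We next ask how large the gain must be. On a nonuniform grid, the answer depends on runs in which the guidance does act, so we have to analyze the search. We make the following assumption for the rest of the section.

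\begin{assumption}{\emph{\textbf{(Regular barrier, equal gains)}}}\label{as:reg}
The barrier $h$ is $C^2$, its superlevel sets are compact, $\Cs\ne\emptyset$, and $\nabla h\ne0$ on $\{h=0\}$. The drift $f$ is continuous, and locally Lipschitz in $X$ uniformly in $\tau$. The function $\epsilon$ does not depend on $K$ and is $C^1$ in $\tau$. The grid is $\tau_k=(k/K)^p$ for a fixed $p\ge1$, and all steps use one gain $\alpha=\alpha(K)$.
\end{assumption}

Assumption~\ref{as:reg} implies that $\Cs$ is the closure of $\{h>0\}$. It allows $\Cs$ to be disconnected, and it allows $h$ to have local maxima outside $\Cs$. The steps satisfy $k^{p-1}K^{-p}\le\Delta_k\le pk^{p-1}K^{-p}\le p/K$. Let
\begin{equation}\label{eq:star}
 L=\log K,\qquad
 \alpha^\star=\begin{cases}\sqrt{K\log K},&p=1,\\ K^{p/(p+1)},&p>1.\end{cases}
\end{equation}
A search by linearization need not satisfy \eqref{eq:cbf} exactly, so we allow a vanishing tolerance. A run is \emph{successful} if
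\begin{equation}\label{eq:success}
 H_{k-1}\ge\theta_k-\Delta_kL^3\quad\text{and}\quad H_{k-1}\ge-1/L\qquad\text{for all }k,
\end{equation}
and $\Ss_K$ denotes this event. Every run that satisfies \eqref{eq:cbf} at all steps is successful.

In the estimates below we condition on $X_K=x$, and we remove the conditioning by dominated convergence. The constants $c,C>0$, and the meaning of ``large $K$'', depend on $x$ only through the margin $\epsilon(x,\cdot)$. They may depend on a fixed level $\ell$, but not on $k$, $K$, $\alpha$ or $j_{\max}$. We write $o_P(1)$ for a quantity that tends to zero in probability, and $O_P(1)$ for one that is bounded in probability. The points with $\tilde h(X,\tau)\ge-1$ for some $\tau$ form a compact set, and all bounds on $f$ and on the derivatives of $\tilde h$ are taken on a ball containing its unit neighborhood. Let
\[
 s_k=\sqrt{\Delta_k}\,(1+\norm{\zeta_k}),\quad q_k=\norm{\nabla F_{k-1}(X_k)},\quad n_k=g(\tau_k)\nabla F_{k-1}(X_k),\quad v_k=[\theta_k-F_{k-1}(U_k)]_+ .
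\]
The guidance acts exactly when $v_k>0$. The event $\Ts_K=\{\max_k\norm{\zeta_k}\le L\}$ has probability tending to one. If $H_k\ge-1$, $\norm{\zeta_k}\le L$ and $K$ is large, then $s_k^2\le4\Delta_kL^2$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \norm{U_k-X_k}\le Cs_k,\qquad \big|F_{k-1}(U_k)-H_k-\sqrt{\Delta_k}\ip{n_k}{\zeta_k}\big|\le Cs_k^2 .
\end{equation}

\begin{lemma}{\emph{\textbf{(The search stays local)}}}\label{lem:search}
Let $\ell>0$ and $\alpha\ge L^4$, and let $K$ be large. Consider a step with $\norm{\zeta_k}\le L$ and $v_k>0$, at which either
\[
 \text{\rm(A)}\ \ H_k\ge\ell,\qquad\text{or}\qquad\text{\rm(B)}\ \ H_k\ge-L^3/\alpha\ \text{ and }\ q_k\ge\ell .
\]
Then $X_{k-1}=U_k+\lambda_k\nabla F_{k-1}(Z)$ for some $\lambda_k\ge0$ and some point $Z$, with
\[
 \norm{Z-U_k}\le Cs_k,\qquad\norm{X_{k-1}-U_k}\le Cs_k,\qquad H_{k-1}\ge\theta_k-Cs_k^2 .
\]
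In case {\rm(A)}, $\norm{\zeta_k}\ge c\alpha\sqrt{\Delta_k}$. In case {\rm(B)}, $\lambda_k\le C(v_k+s_k^2)$ and $\lambda_k\le C\norm{X_{k-1}-U_k}$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor},
\begin{equation}\label{eq:viol}
 0<v_k\le-\alpha\Delta_kH_k+Cq_k\sqrt{\Delta_k}\norm{\zeta_k}+Cs_k^2 .
\end{equation}
In case (A) the last term is at most $\alpha\Delta_k\ell/2$, so $q_k\norm{\zeta_k}\ge c\alpha\sqrt{\Delta_k}$. Since $q_k\le C$, this gives the bound on $\norm{\zeta_k}$. Since $\norm{\zeta_k}\le L$, it also gives $q_k\ge cL^3\sqrt{\Delta_k}$. The last inequality holds in case (B) as well, because $\Delta_k\le p/K$. In both cases, therefore, $s_k\le Cq_k/L^2$ and $-\alpha\Delta_kH_k\le\Delta_kL^3\le Cq_ks_k$, and \eqref{eq:viol} yields $v_k\le Cq_ks_k$.

Write $F=F_{k-1}$, let $C_2$ bound the norm of its Hessian, and let $R=\max\{\norm{U_k-X_k},4v_k/q_k\}$. Then $R\le Cs_k$, so $C_2R\le q_k/4$ for large $K$. If $\norm{Z-U_k}\le R$, then $\norm{Z-X_k}\le2R$ and $\norm{\nabla F(Z)}\ge q_k/2$. The numerator in \eqref{eq:proj} is at most $v_k+C_2R^2/2$, so
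\[
 \norm{\Pi_k(Z)-U_k}\le(2v_k+C_2R^2)/q_k\le R .
\]
Hence $\Pi_k$ maps the closed ball of radius $R$ around $U_k$ into itself. This ball contains $X_k$, so $X_{k-1}=\Pi_k(Z)$ for some $Z$ in the ball. The point $X_{k-1}$ satisfies the condition linearized at $Z$, and so $F(X_{k-1})\ge\theta_k-2C_2R^2$. The bounds on $\lambda_k$ in case (B) follow from $\norm{\nabla F(Z)}\ge\ell/2$.
\end{proof}

Case (A) needs no lower bound on the gradient, because with a large gain the guidance does not act near a strictly feasible critical point. We now add up the corrections that are applied away from the boundary. This sum determines the threshold.

\begin{lemma}{\emph{\textbf{(Total correction in the interior)}}}\label{lem:interior}
For $\ell>0$, let $J_\ell$ be the sum of $\norm{X_{k-1}-U_k}$ over the steps with $H_k\ge\ell$ and $\norm{\zeta_k}\le L$. If $\alpha/\alpha^\star\to\infty$, then $\E[J_\ell\mid X_K=x]\to0$ for every $x$, uniformly over the $x$ with zero margin.
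\end{lemma}

\begin{proof}
By Lemma~\ref{lem:search}, step $k$ contributes at most $Cs_k\mathbf 1\{\norm{\zeta_k}\ge c\alpha\sqrt{\Delta_k}\}$. With new constants, the expectation is therefore at most $C\sum_k\sqrt{\Delta_k}\,e^{-2c\alpha^2\Delta_k}$. For $p=1$ this equals $C\sqrt Ke^{-2c\alpha^2/K}$, which tends to zero. For $p>1$, the inequality $\alpha\sqrt{\Delta_k}\,e^{-c\alpha^2\Delta_k}\le C$ bounds the sum by
\[
 \frac C\alpha\int_0^\infty e^{-c\alpha^2u^{p-1}/K^p}\,\dd u
 =\frac{C'}\alpha\Big(\frac{K^p}{\alpha^2}\Big)^{\frac1{p-1}}
 =C'\Big(\frac{\alpha^\star}\alpha\Big)^{\frac{p+1}{p-1}}\to0 .\qedhere
\]
\end{proof}

Let $\ell^\star$ be the smallest value of $h$ at a critical point in $\Cs$. By Assumption~\ref{as:reg}, $\ell^\star$ exists and is positive.

\begin{theorem}{\emph{\textbf{(Sharp threshold for the gain)}}}\label{thm:threshold}
Let Assumption~\ref{as:reg} hold. Then
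\begin{equation}\label{eq:uniform}
 \liminf_{K\to\infty}\Prob\big(\Ss_K,\ X^\star\in B(X,\rho)\cap\Cs\big)>0\quad\text{for all }X\in\Cs\text{ and }\rho>0
\end{equation}
if and only if $\alpha/\alpha^\star\to\infty$. More precisely, the following hold, also along subsequences.
\begin{enumerate}
\item[(i)] If $\alpha/\alpha^\star\to\infty$, then $\liminf_K\Prob(\Ss_K,\,X^\star\in O)\ge c_0|O|$ for every open set $O\subseteq\Ks$, with $\Ks$ and $c_0$ as in \eqref{eq:c0}.
\item[(ii)] For every $B>0$ there is $\ell_0>0$ such that $\alpha\le B\alpha^\star$ implies $\Prob(\Ss_K,\,h(X^\star)\le\ell_0)\to0$.
\item[(iii)] If $\alpha/\alpha^\star\to0$, then $\Prob(\Ss_K,\,h(X^\star)\le\ell_0)\to0$ for every $\ell_0<\ell^\star$.
\end{enumerate}
Parts (ii) and (iii) hold for any search, and $\ell_0$ does not depend on the demonstrations.
\end{theorem}

\begin{proof}
The equivalence follows from (i) and (ii). For sufficiency, $B(X,\rho)$ contains a closed ball on which $h>0$. For necessity, take a subsequence on which $\alpha/\alpha^\star$ is bounded, and a small ball around a point with $h=0$.

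\emph{Proof of (i).} Choose $r'>r$ with $h\ge\eta/2$ on $\Ks_{r'}$, and a compact set $E\subset O$. By Lemma~\ref{lem:confined} with $\delta_k=\infty$, the event $\mathcal E$ that $\hat Y_0\in E$ and that all $\hat Y_k$ lie in $\Ks_r$ has probability at least $c_0|E|$. The margin is zero on $\mathcal E$, so $J_{\eta/2}\mathbf 1_{\mathcal E}=o_P(1)$ by Lemma~\ref{lem:interior}. On $\mathcal E\cap\Ts_K$, as long as $Y_K,\dots,Y_k\in\Ks_{r'}$, the Lipschitz bound on $f$ gives
\[
 \norm{X_{k-1}-\hat X_{k-1}}\le(1+C\Delta_k)\norm{X_k-\hat X_k}+\norm{X_{k-1}-U_k},
\]
and hence $\norm{Y_{k-1}-\hat Y_{k-1}}\le CJ_{\eta/2}$. Outside an event of vanishing probability, this bound is smaller than both $r'-r$ and the distance from $E$ to the complement of $O$. By induction, all $Y_k$ then lie in $\Ks_{r'}$, and $X^\star\in O$. The run is successful by case (A) of Lemma~\ref{lem:search}. Letting $|E|$ increase to $|O|$ proves (i).

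\emph{Proof of (ii) and (iii).} Fix $\ell\in(0,\ell^\star)$ and let
\[
 \sigma=\tfrac12\,g(0)\min\{\norm{\nabla h(X)}:0\le h(X)\le\ell\}>0 .
\]
We examine the last $m$ steps, where $m=m(K)$ will be chosen with $\tau_mL^3\to0$. For $k\le m$, let $I_k$ be the indicator of $-1/L\le H_k\le\ell$. As $\tau\to0$, the function $\tilde h(\cdot,\tau)$ and its gradient converge locally uniformly to $h$ and $\nabla h$. By compactness, $I_k=1$ implies $\sigma\le\norm{n_k}\le C$ for large $K$.

Whether or not the guidance acts, a successful run satisfies
\begin{equation}\label{eq:ratchet}
 H_{k-1}\ge\max\{F_{k-1}(U_k),\theta_k\}-\Delta_kL^3 .
\end{equation}
Together with \eqref{eq:taylor}, this shows that on $\Ss_K\cap\Ts_K$ every step with $I_k=1$ satisfies
\[
 H_{k-1}-H_k\ge D_k-2\Delta_kL^3,\qquad D_k=\sqrt{\Delta_k}\max\big\{\ip{n_k}{\zeta_k},-\alpha\ell\sqrt{\Delta_k}\big\}.
\]
For a standard Gaussian scalar $\xi$ and $z\ge0$, we have $\E[\xi-z]_+\ge\Prob(z+1\le\xi\le z+2)\ge c_1e^{-z^2}$, where $c_1=e^{-4}/\sqrt{2\pi}$. Hence, when $I_k=1$, the mean $\bar D_k$ of $D_k$ given the past satisfies
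\[
 \bar D_k=\sqrt{\Delta_k}\;\E_\xi\big[\norm{n_k}\xi-\alpha\ell\sqrt{\Delta_k}\big]_+\ge c_1\sigma\sqrt{\Delta_k}\,e^{-\alpha^2\ell^2\Delta_k/\sigma^2},
\]
and its conditional variance is at most $C\Delta_k$. The martingale with increments $I_k(D_k-\bar D_k)$, $k=m,\dots,1$, has total variance at most $C\tau_m$. By Doob's inequality, its largest absolute value is $o_P(1)$. Thus, on $\Ss_K\cap\Ts_K$, the barrier gains at least $\sum\bar D_k-o_P(1)$ over any block of consecutive steps with $I_k=1$, uniformly over the blocks.

If $I_k=1$ for all $1\le k\le m$, we apply this to the whole block, which starts from $H_m\ge-1/L$. Otherwise, let $k\ge1$ be the smallest index with $H_k>\ell$. Then $H_{k-1}\ge\ell-o(1)$ by \eqref{eq:taylor} and \eqref{eq:ratchet}, and the remaining steps form a block, over which the barrier loses at most $o_P(1)$. In both cases,
\begin{equation}\label{eq:push}
 h(X^\star)=H_0\ge\min\{\ell,P_K\}-o_P(1),\qquad P_K=c_1\sigma\sum_{k=1}^m\sqrt{\Delta_k}\,e^{-\alpha^2\ell^2\Delta_k/\sigma^2}.
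\end{equation}

It remains to bound $P_K$ when $\alpha\le B\alpha^\star$. In (iii), $B$ may be taken arbitrarily small. For $p=1$, let $m=\lceil K^{7/8}\rceil$. Then $P_K\ge c_1\sigma K^{3/8-B^2\ell^2/\sigma^2}$, which diverges if $B\ell\le\sigma/2$. For a given $B$, this holds for small $\ell$, because $\sigma$ does not decrease when $\ell$ decreases. For a given $\ell$, it holds for small $B$. This proves (ii) and (iii) for $p=1$.

For $p>1$, let $m=\lceil a\alpha^\star\rceil$ with a constant $a\ge1$. Since $(\alpha^\star)^{p+1}=K^p$, the bounds on $\Delta_k$ give $\alpha^2\Delta_k\le pB^2(2a)^{p-1}$ for $k\le m$, and $\sum_{k\le m}\sqrt{\Delta_k}\ge\frac2{p+1}a^{(p+1)/2}$. Therefore
\[
 P_K\ge\frac{2c_1\sigma}{p+1}\,a^{(p+1)/2}\exp\big(-pB^2(2a)^{p-1}\ell^2/\sigma^2\big).
\]
With $a=1$, the right-hand side is a positive constant, which proves (ii). Taking first $a$ large and then $B$ small makes it larger than $\ell$, which proves (iii). These choices involve only $h$, $g(0)$, $p$ and $B$, so they depend neither on $x$ nor on the demonstrations.
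\end{proof}

We finally ask when the runs are successful, and how the samples are distributed. Local maxima of $h$ outside $\Cs$ can stop the search, as observed in~\cite{MLEP}. We show that, for large gains, critical points outside $\Cs$ are the only obstruction. Let $\Phi(t,X)=\tilde h(X,1-t)$, and consider the reverse diffusion reflected at the boundary of the relaxed set,
\begin{equation}\label{eq:rsde}
 V(t)=x-\int_0^tf(V(s),1-s)\,\dd s+\int_0^tg(1-s)\,\dd W(s)+\int_0^t\nabla\Phi(s,V(s))\,\dd\Lambda(s).
\end{equation}
A solution is a continuous adapted pair $(V,\Lambda)$ such that $\Phi(t,V(t))\ge0$, and such that $\Lambda$ starts from zero, is nondecreasing, and increases only when $\Phi(t,V(t))=0$. Let $\mu_\infty$ be the distribution of $V(1)$ when $x\sim\N(0,I)$. It involves neither the gain, nor the grid, nor $j_{\max}$.

\begin{theorem}{\emph{\textbf{(Feasibility and limit distribution)}}}\label{thm:limit}
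Let Assumption~\ref{as:reg} hold, let $\nabla h\ne0$ on $\{h\le0\}$, and let $\alpha\ge L^4$. Then $\Prob(\Ss_K)\to1$. Equation \eqref{eq:rsde} has a unique solution, and $\supp(\mu_\infty)=\Cs$. Moreover, $\mu_K$ converges weakly to $\mu_\infty$ if and only if $\alpha/\alpha^\star\to\infty$, and in that case $\mu_K(\Cs)\to1$.
\end{theorem}

\begin{proof}
\emph{Success.} The margin is nonnegative, so $\nabla\tilde h\ne0$ wherever $\tilde h\le0$. By compactness, there is $\ell>0$ such that $-1\le H_k\le\ell$ implies $q_k\ge\ell$ for large $K$. On $\Ts_K$, suppose that $H_k\ge-L^3/\alpha$, as is true for $k=K$. Either the unguided update satisfies \eqref{eq:cbf}, or Lemma~\ref{lem:search} applies. In both cases,
\[
 H_{k-1}\ge\theta_k-\Delta_kL^3\ge-(1-\alpha\Delta_k)L^3/\alpha-\Delta_kL^3=-L^3/\alpha\ge-1/L .
\]
By induction, $\Ts_K$ implies $\Ss_K$ for large $K$, and $\Prob(\Ss_K)\to1$.

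\emph{Approximate solutions.} Suppose that $\alpha/\alpha^\star\to\infty$. Such gains exist, for instance $\alpha=K/p$. Let $t_k=1-\tau_k$, and drive the samplers for all $K$ by one Brownian motion, through $\sqrt{\Delta_k}\,\zeta_k=W(t_{k-1})-W(t_k)$. Let $V^K=X_k$ on $[t_k,t_{k-1})$ and $V^K(1)=X_0$. Let $\Lambda^K$ be the step function that jumps by $\lambda_k$ at $t_{k-1}$ whenever $v_k>0$ and $H_k<\ell$. We work on $\Ts_K$, where the jumps of $V^K$ are at most $Cs_k$, and so tend to zero uniformly. We claim that
\begin{enumerate}
\item[(a)] $\Lambda^K(1)=O_P(1)$;
\item[(b)] $(V^K,\Lambda^K)$ satisfies \eqref{eq:rsde} up to an error $o_P(1)$, uniformly in $t$;
\item[(c)] $\inf_t\Phi(t,V^K(t))\ge-o(1)$ and $\int_0^1|\Phi(s,V^K(s))|\,\dd\Lambda^K(s)=o_P(1)$.
\end{enumerate}
Lemma~\ref{lem:search} gives $H_{k-1}\ge F_{k-1}(U_k)+v_k-Cs_k^2$ at every step. Summing over $k$ and using \eqref{eq:taylor},
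\[
 \sum_kv_k\le H_0-H_K-\sum_k\sqrt{\Delta_k}\ip{n_k}{\zeta_k}\mathbf 1\{H_k\ge-1\}+C\sum_ks_k^2 .
\]
Here $H_0-H_K\le C$, the martingale has bounded variance, and the last sum has bounded mean. Since $\lambda_k\le C(v_k+s_k^2)$, (a) follows. The error in (b) has three parts. The corrections omitted from $\Lambda^K$ contribute at most $J_\ell$. Replacing $\nabla F_{k-1}(Z)$ by $\nabla F_{k-1}(X_{k-1})$ contributes $o(1)\Lambda^K(1)$. The discretization of the first two integrals contributes $o_P(1)$, by uniform continuity and Doob's inequality. The first claim in (c) follows from $H_k\ge-1/L$. For the second, fix $\ell'\in(0,\ell)$. The steps with $H_k<\ell'$ contribute at most $(\ell'+o(1))\Lambda^K(1)$, and the others contribute at most $CJ_{\ell'}=o_P(1)$. Since $\ell'$ is arbitrary, (c) follows.

\emph{Convergence.} Let $(V,\Lambda)$ and $(V',\Lambda')$ be the pairs for $K$ and $K'$ steps, with $K,K'\to\infty$, and let $D=V-V'$. The stochastic integrals cancel in (b). Thus $D=\tilde D+o_P(1)$, where $\tilde D$ is the difference of the drift and reflection terms, and has total variation $O_P(1)$. A right-continuous function of bounded variation that starts from zero satisfies $\norm{\tilde D(t)}^2\le2\int_{(0,t]}\ip{\tilde D}{\dd\tilde D}$. Hence $\norm{D(t)}^2\le2\int_{(0,t]}\ip{D}{\dd\tilde D}+o_P(1)$. Taylor's formula gives
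\[
 \ip{D}{\nabla\Phi(s,V)}\le\Phi(s,V)-\Phi(s,V')+C\norm D^2,
\]
and the same inequality with $V$ and $V'$ exchanged. By (a), (c) and the Lipschitz bound on $f$, uniformly in $t$,
\[
 \norm{D(t)}^2\le o_P(1)+C\int_{(0,t]}\norm{D(s-)}^2\,\dd\big(s+\Lambda(s)+\Lambda'(s)\big).
\]
We have replaced $D(s)$ by $D(s-)$, which costs $o_P(1)$ because the jumps are uniformly small. Gronwall's inequality gives $\sup_t\norm{D(t)}^2\le o_P(1)\,e^{C(1+\Lambda(1)+\Lambda'(1))}=o_P(1)$. Therefore $V^K$ converges uniformly, in probability, to a continuous adapted process, which we now call $V$.

Pass to a subsequence along which this convergence, (b) and (c) hold almost surely. By (a) and Fatou's lemma, $\liminf\Lambda^K(1)<\infty$ almost surely. For each such outcome, a further subsequence of the measures $\dd\Lambda^K$ converges weakly on $[0,1]$ to a measure $\dd\Lambda$. By (c), $\dd\Lambda$ is carried by the times with $\Phi(s,V(s))=0$, and $\Phi(t,V(t))\ge0$ for all $t$. By (b), equation \eqref{eq:rsde} holds at $t=1$ and at every $t$ that is not an atom of $\dd\Lambda$. Since $V$ is continuous and $\nabla\Phi\ne0$ where $\Phi=0$, there are no atoms. For the same reason, \eqref{eq:rsde} determines $\Lambda$ from $V$ and $W$, so $\Lambda$ is adapted. Hence $(V,\Lambda)$ is a solution. Any two solutions satisfy (a)--(c) without errors, so the Gronwall estimate proves uniqueness. In particular, $\mu_K\to\mu_\infty$ weakly.

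\emph{Support and necessity.} We have $h(V(1))=\Phi(1,V(1))\ge0$. By weak convergence and Theorem~\ref{thm:threshold}(i), every closed ball in $\{h>0\}$ has positive measure under $\mu_\infty$. Thus $\supp(\mu_\infty)=\Cs$. Now take gains $\alpha\ge L^4$ for which $\alpha/\alpha^\star$ is bounded along a subsequence. By Theorem~\ref{thm:threshold}(ii) and $\Prob(\Ss_K)\to1$, the open set $\{h<\ell_0\}$ has vanishing measure under $\mu_K$ along this subsequence. It has positive measure under $\mu_\infty$, so $\mu_K$ does not converge to $\mu_\infty$.

\emph{Feasibility.} By weak convergence, it suffices to show that $h(V(1))>0$ almost surely. The process $\nu(t)=g(1-t)\nabla\Phi(t,V(t))$ is bounded and continuous. In It\^o's formula for $\Phi(t,V(t))$ the reflection term is nonnegative, and $\Phi(s,V(s))\ge0$. Hence, as $s\uparrow1$,
\[
 h(V(1))\ge\int_s^1\ip{\nu}{\dd W}-C(1-s)=\sqrt{1-s}\,\big(\ip{\nu(1)}{N_s}+o_P(1)\big),\qquad N_s=\frac{W(1)-W(s)}{\sqrt{1-s}} .
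\]
The equality follows from It\^o's isometry applied to $\nu-\nu(s)$, and from $\nu(s)\to\nu(1)$. Choose $s_j\uparrow1$ along which the error tends to zero almost surely. The $N_{s_j}$ are standard Gaussian vectors, so they visit a given ball infinitely often with positive probability. This probability is one, by Blumenthal's zero-one law for $W(1)-W(1-\cdot)$. Almost surely, then, they visit every ball with rational center and radius infinitely often. If $h(V(1))=0$, then $\nu(1)\ne0$, and the right-hand side above is positive for some $j$. This is a contradiction.
\end{proof}

\section{Choice of the gain}\label{sec:gain}

The two sides of the threshold differ already for the simplest constraint.

\begin{example}{\emph{\textbf{(A ball)}}}
Let $h(X)=1-\norm X^2$, so that $\Cs$ is the unit ball, monotone reachability holds, and $\ell^\star=1$. If $\alpha/\alpha^\star\to\infty$, the samples converge to a distribution whose support is the whole ball. If $\alpha\ge L^4$ and $\alpha/\alpha^\star\to0$, then Theorems~\ref{thm:threshold} and~\ref{thm:limit} show that $X^\star\to0$ in probability, for every drift allowed by Assumption~\ref{as:reg}. Every point of the ball is in the support for each $K$, and yet the limit is one trajectory that does not depend on the demonstrations.

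The same happens for the fixed gain $\alpha=2$, a margin linear in $\tau$, and a search that finds a point satisfying \eqref{eq:cbf} whenever one exists. If $\epsilon(X_K,1)\le2$, the point $M_{\tau_{k-1}}^{-1}0$ satisfies \eqref{eq:cbf} at every step. All such runs are therefore successful, and their outputs converge to the origin in probability.
\end{example}

The experiments in~\cite{MLEP} use $p=2$, $K=2000$ and $\alpha=2$, whereas $\alpha^\star\approx159$. Our threshold is asymptotic in $K$ for fixed $d$, so it does not quantify the loss of diversity in those experiments, and we report no experiments of our own. It does show that refining the grid at a fixed gain eventually destroys the guarantee for a regular barrier. The implementation in~\cite{MLEP} also replaces $\theta_k$ by $\min\{\theta_k,\,0.15+\epsilon(X_K,\tau_{k-1})\}$. This change only weakens \eqref{eq:cbf}, so Theorem~\ref{thm:density} still holds. It does not remove the ratchet, because it has no effect on steps with $H_k<0.15$, and the proof of Theorem~\ref{thm:threshold}(ii) and (iii) applies with $\min\{\ell^\star,0.15\}$ in place of $\ell^\star$. The gains $\alpha_k=\Delta_k^{-3/4}$ restore the guarantee. They satisfy $\alpha_k\Delta_k\le1$ and require no retraining, and Theorem~\ref{thm:density}(ii) covers them on every grid, also for minima and maxima of Lipschitz constraints without smoothing.

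\section{Conclusion}\label{sec:conclusion}

We have studied which feasible team trajectories a barrier-guided diffusion sampler generates, and with what probability. The sampler has a positive density at all strictly feasible trajectories, without any reachability assumption. For regular barriers, the guarantee is uniform in the number of steps exactly when the gain grows faster than the threshold \eqref{eq:star}. Above the threshold, and in the absence of infeasible critical points, the sampler is asymptotically feasible and approximates a reflected diffusion.

Three limitations remain. The constant \eqref{eq:c0} is independent of the grid, but it is very small in high dimension. For gains below $\log^4K$, and for barriers with infeasible critical points, our negative results concern only the successful runs. Finally, we do not claim that $\mu_\infty$ is the prior conditioned on $\Cs$. Bounds with a better dependence on the dimension, and the limit distribution when $\alpha$ is proportional to $\alpha^\star$, are left for future work.

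\end{document}
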